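\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof for Observer-Based Safety Monitoring of Dynamical Systems with Neural Networks via Linear Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Li, Mo, Cooke and Xiang gave matrix inequalities under which a Lipschitz nonlinear system with a feedforward neural network admits an interval observer whose error is positive and practically stable. A short proof of their theorem is presented. It uses their hypotheses and the well-posedness of the observer, which they leave implicit and without which the statement can fail. The linear matrix inequality is evaluated on the signals of a network with linear activations. This removes every multiplier and shows that one explicit Metzler matrix is Hurwitz. Variation of constants then gives positivity and practical stability together, with a componentwise error bound. No quadratic constraint on the activations, Schur complement or nonlinear Lyapunov argument is needed. For a lateral vehicle control system, the same argument gives observer gains in closed form.
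\end{abstract}

\section{Introduction}

When a neural network runs inside a feedback loop, safety has to be checked during operation and from incomplete measurements. Interval observers serve this purpose by computing a lower and an upper bound of the state at each instant \citep{gouze,efimov}. Two things must be proved about such an observer: its bounds are valid, and they stay close to the state. These are the positivity and the practical stability of its error system.

For systems containing a feedforward network, the work \citep{xiang} introduced two auxiliary networks that enclose the network output. It bounded their errors layer by layer and obtained observer gains by linear programming. The work \citep{wang} kept these networks and described the activations by quadratic constraints (QCs), following \citep{fazlyab,yin}. Its main result, Theorem~2, obtains the gains from a linear matrix inequality (LMI) and an entrywise inequality. A discrete-time observer with tighter network bounds was later developed in \citep{lan}.

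The proof in \citep{wang} is the only proof of that theorem known to us. It establishes a QC for the stacked network errors, takes a Schur complement, and splits the result into two matrices, which are factored separately. It then differentiates a Lyapunov function along the nonlinear error system, estimates three cross terms, and invokes a lemma on practical stability. Positivity is treated in a separate argument.

A shorter route is suggested by the theory of positive Lur'e systems. For these systems Aizerman's conjecture is true: it suffices to check stability of the linear system at the upper edge of the sector \citep{churilova,drummond}. The work \citep{hedesh} applied this principle to bias-free neural controllers, using a product of weight matrices as the sector bound. It is also a classical observation in absolute stability that a sector criterion covers the linear maps in the sector; see \citep[Chapter~7]{khalil} for background. We borrow these ideas and the layer estimate of \citep{xiang}, and prove what we need of them. Our own step is to notice that the linear network which bounds the observer error is also one on which the multiplier term of the LMI vanishes.

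This paper therefore makes two contributions. (1) Theorem~2 of \citep{wang} is proved, for a well-posed observer, by one induction over the layers, one substitution into the LMI, and variation of constants. (2) Its conclusion is sharpened to a componentwise error bound, which needs only that one explicit matrix be Metzler and another Hurwitz.

Section~2 describes the system and reduces the problem to a linear one. Section~3 proves the theorem. Section~4 treats the vehicle example of \citep{wang}, and Section~5 concludes.

\emph{Notations:} The relations $\le$, $<$ and the absolute value $|\cdot|$ act entrywise, while $\prec$ and $\succ$ refer to definiteness. We write $\|\cdot\|$ for the Euclidean norm, $(a,b)$ for the column obtained by stacking $a$ on $b$, and $\mathbf 1$ for a vector of ones. A square matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. Solutions of differential equations are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

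\section{System Description and Problem Formulation}

\subsection{System Description}

The plant is
\begin{equation}\label{plant}
\dot x=Ax+B_\Phi\Phi(x)+B_uu(t)+f(x),\qquad y=Cx,
\end{equation}
where $x\in\R^{n_x}$, $y\in\R^{n_y}$, $B_\Phi\ge0$, $B_u\ge0$, the input $u$ is measurable, and $f$ is globally Lipschitz. The network $\Phi$ has $L$ hidden layers, of widths $n_1,\dots,n_L$:
\begin{equation}\label{net}
\omega^{[0]}=x,\qquad v^{[l]}=W^{[l]}\omega^{[l-1]}+b^{[l]},\qquad
\omega^{[l]}=\psi(v^{[l]}),\qquad \Phi(x)=v^{[L+1]}.
\end{equation}
Here $v^{[l]}$ is defined for $1\le l\le L+1$, and the activation $\psi$ is applied entrywise for $1\le l\le L$. The hypotheses of \citep{wang} are collected in the next three assumptions.

\begin{Assumption}\label{a:input}
Known vectors satisfy $\ul x(0)\le x(0)\le\ol x(0)$, and known bounded functions satisfy $\ul u(t)<u(t)<\ol u(t)$ for $t\ge0$.
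\end{Assumption}

\begin{Assumption}\label{a:f}
There are functions $\ul f,\ol f:\R^{2n_x}\to\R^{n_x}$, scalars $\ul a_1,\ul a_2,\ol a_1,\ol a_2\ge0$ and vectors $\ul\rho,\ol\rho\ge0$ such that, whenever $\ul x\le x\le\ol x$,
\begin{align*}
0\le f(x)-\ul f(\ul x,\ol x)&\le\ul a_1(x-\ul x)+\ul a_2(\ol x-x)+\ul\rho,\\
0\le \ol f(\ul x,\ol x)-f(x)&\le\ol a_1(x-\ul x)+\ol a_2(\ol x-x)+\ol\rho.
\end{align*}
\end{Assumption}

\begin{Assumption}\label{a:psi}
The activation is nondecreasing, and its difference quotients lie in $[\alpha,\beta]$. In particular,
\begin{equation}\label{slope}
0\le\psi(s)-\psi(r)\le\beta(s-r)\qquad\text{for } r\le s.
\end{equation}
\end{Assumption}

\subsection{Problem Formulation}

Given gains $\ul L,\ol L$ and auxiliary networks $\ul\Phi,\ol\Phi$, the observer is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\ul x}&=(A-\ul LC)\ul x+\ul Ly+B_\Phi\ul\Phi(\ul x,\ol x)+B_u\ul u+\ul f(\ul x,\ol x),\\
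\dot{\ol x}&=(A-\ol LC)\ol x+\ol Ly+B_\Phi\ol\Phi(\ul x,\ol x)+B_u\ol u+\ol f(\ul x,\ol x).
\end{aligned}
\end{equation}
As usual, we call it \emph{well posed} if its solutions exist locally, are unique, depend continuously on the initial state, and can be continued as long as they are bounded. With measurable $\ul u,\ol u$ and the networks of Section~3, this holds when $\ul f,\ol f$ are locally Lipschitz. More generally, it holds when they are continuous and solutions are unique \citep[Chapter~2]{coddington}. Well-posedness is tacit in \citep{wang}, and Remark~\ref{r:wp} explains its role.

Stack the errors as
\[
e=(x-\ul x,\ \ol x-x),\quad \Delta\Phi=(\Phi-\ul\Phi,\ \ol\Phi-\Phi),\quad
\Delta u=(u-\ul u,\ \ol u-u),\quad \Delta f=(f-\ul f,\ \ol f-f).
\]
Put $\tilde X=\diag\{X,X\}$ for $X=A,B_\Phi,B_u,C$, and $\tilde L=\diag\{\ul L,\ol L\}$. Subtraction gives the error system
\begin{equation}\label{err}
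\dot e=Ee+\tilde B_\Phi\Delta\Phi+\tilde B_u\Delta u+\Delta f,\qquad E=\tilde A-\tilde L\tilde C.
\end{equation}

\begin{Problem}\label{prob}
Find gains and auxiliary networks for which \eqref{err} is positive and practically stable. That is, there should be constants $c,\mu>0$ and $r\ge0$ such that every solution with $e(0)\ge0$ exists for all $t\ge0$ and satisfies
\[
e(t)\ge0,\qquad \|e(t)\|\le c\exp(-\mu t)\|e(0)\|+r.
\]
\end{Problem}

The first inequality means that $\ul x\le x\le\ol x$, so that \eqref{obs} is an interval observer. The second is global practical uniform exponential stability.

Let $\delta_u$ be the entrywise supremum of $\ol u-\ul u$ over $t\ge0$. Assumptions~\ref{a:input} and~\ref{a:f} give, whenever $e\ge0$,
\begin{equation}\label{Kd}
0\le\tilde B_u\Delta u+\Delta f\le Ke+d,\qquad
K=\begin{bmatrix}\ul a_1I&\ul a_2I\\ \ol a_1I&\ol a_2I\end{bmatrix},\quad
d=\begin{bmatrix}B_u\delta_u+\ul\rho\\ B_u\delta_u+\ol\rho\end{bmatrix}.
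\end{equation}
If the network error has a bound of the same kind, the problem becomes linear.

\begin{Proposition}\label{p:comp}
Let Assumptions~\ref{a:input} and~\ref{a:f} hold and let \eqref{obs} be well posed. Let $G\ge0$ be a matrix such that $0\le\Delta\Phi\le Ge$ whenever $e\ge0$. If $E$ is Metzler and
\[
H=E+\tilde B_\Phi G+K
\]
is Hurwitz, then Problem~\ref{prob} is solved, and
\begin{equation}\label{bound}
0\le e(t)\le\exp(Ht)e(0)-H^{-1}d\qquad\text{for all }t\ge0.
\end{equation}
\end{Proposition}

\begin{proof}
Choose $\sigma$ with $E+\sigma I\ge0$. Since $H\ge E$, the power series of $\exp((H+\sigma I)t)$ and $\exp((E+\sigma I)t)$ show that $\exp(Ht)\ge\exp(Et)\ge\exp(-\sigma t)I$ for $t\ge0$.

If $e\ge0$ on $[0,t]$, then $Ee\le\dot e\le He+d$ there, by \eqref{err} and \eqref{Kd}. The exponentials are nonnegative, so variation of constants gives
\begin{equation}\label{sandwich}
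\exp(Et)e(0)\le e(t)\le\exp(Ht)e(0)+\int_0^t\exp(Hs)d\,\mathrm ds\le\exp(Ht)e(0)-H^{-1}d.
\end{equation}
When $e(0)>0$, the left side is strictly positive, so there is no first time at which a component of $e$ vanishes. Hence \eqref{bound} holds as long as the solution exists.

By continuous dependence, \eqref{bound} extends to $e(0)\ge0$, and the solution, being bounded, exists for all $t\ge0$. Taking norms gives practical stability with $r=\|H^{-1}d\|$.
\end{proof}

\section{Observer-Based Safety Monitoring Design}

It remains to find $G$ and to show that the LMI makes $H$ Hurwitz. The auxiliary networks are those of \citep{xiang,wang}. Split each weight matrix entrywise into $\ol W^{[l]}=\max\{W^{[l]},0\}$ and $\ul W^{[l]}=\min\{W^{[l]},0\}$. Starting from $\ul\omega^{[0]}=\ul x$ and $\ol\omega^{[0]}=\ol x$, set
\begin{equation}\label{aux}
\begin{aligned}
\ul v^{[l]}&=\ol W^{[l]}\ul\omega^{[l-1]}+\ul W^{[l]}\ol\omega^{[l-1]}+b^{[l]},&
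\ul\omega^{[l]}&=\psi(\ul v^{[l]}),& \ul\Phi&=\ul v^{[L+1]},\\
\ol v^{[l]}&=\ol W^{[l]}\ol\omega^{[l-1]}+\ul W^{[l]}\ul\omega^{[l-1]}+b^{[l]},&
\ol\omega^{[l]}&=\psi(\ol v^{[l]}),& \ol\Phi&=\ol v^{[L+1]}.
\end{aligned}
\end{equation}

\subsection{A Linear Bound on the Network Error}

Define the nonnegative matrices
\[
\cW_l=\begin{bmatrix}\ol W^{[l]}&-\ul W^{[l]}\\-\ul W^{[l]}&\ol W^{[l]}\end{bmatrix},\qquad
G=\beta^L\,\cW_{L+1}\cW_L\cdots\cW_1.
\]
Thus $G$ is the linear network with weights $\cW_l$ and activation $s\mapsto\beta s$. The layer estimate in the next proof is due to \citet[proofs of Theorem~1 and Lemma~2]{xiang}.

\begin{Lemma}\label{l:net}
Under Assumption~\ref{a:psi}, $0\le\Delta\Phi\le Ge$ whenever $e\ge0$.
\end{Lemma}

\begin{proof}
Let $\xi_l=(\omega^{[l]}-\ul\omega^{[l]},\ \ol\omega^{[l]}-\omega^{[l]})$, so that $\xi_0=e$. Since $W^{[l]}=\ol W^{[l]}+\ul W^{[l]}$, equations \eqref{net} and \eqref{aux} give
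\[
(v^{[l]}-\ul v^{[l]},\ \ol v^{[l]}-v^{[l]})=\cW_l\xi_{l-1}.
\]
By \eqref{slope} and induction, $0\le\xi_l\le\beta\cW_l\xi_{l-1}$ for $1\le l\le L$. Finally, $\Delta\Phi=\cW_{L+1}\xi_L$.
\end{proof}

\subsection{Design of Interval Observer}

The following matrices are needed to state the LMI. For $p\in\R^{2n_x}$ and $q=(q_1,\dots,q_L)$ with $q_l\in\R^{2n_l}$, define $N_{vx}$, $N_{v\omega}$ and $N_{\Phi\omega}$ by
\begin{equation}\label{N}
N_{vx}p+N_{v\omega}q=(\cW_1p,\ \cW_2q_1,\ \dots,\ \cW_Lq_{L-1}),\qquad N_{\Phi\omega}q=\cW_{L+1}q_L.
\end{equation}
Given multipliers $\lambda^{[l]}\ge0$ in $\R^{n_l}$, let $\Lambda$ be the diagonal matrix with diagonal $(\lambda^{[1]},\lambda^{[1]},\dots,\lambda^{[L]},\lambda^{[L]})$.

These are the matrices of \citep{wang}, with the hidden coordinates listed layer by layer instead of lower errors first. This permutation does not affect definiteness. Their block $\tilde N_{\Phi x}$ is zero and is omitted. The following is therefore their Theorem~2, with the additional conclusion \eqref{bound}.

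\begin{Theorem}\label{t:main}
Let Assumptions~\ref{a:input}--\ref{a:psi} hold, let the observer \eqref{obs} with networks \eqref{aux} be well posed, and let
$k_1\ge3\max\{\ul a_1^2+\ol a_1^2,\ \ul a_2^2+\ol a_2^2\}$.
Suppose that a diagonal $Q\succ0$, a diagonal $S$, a matrix $M=\diag\{M_1,M_2\}$ with $M_i\in\R^{n_x\times n_y}$, and multipliers $\Lambda$ satisfy
\begin{gather}
\begin{bmatrix}
\Gamma_1&\Gamma_2&Q\tilde B_\Phi&Q\tilde B_u&Q\\
\Gamma_2^T&\Gamma_3&0&0&0\\
\tilde B_\Phi^TQ&0&-I&0&0\\
\tilde B_u^TQ&0&0&-I&0\\
Q&0&0&0&-I
\end{bmatrix}\prec0,\label{lmi}\\
Q\tilde A-M\tilde C+S\ge0,\label{metz}
\end{gather}
where
\begin{align*}
\Gamma_1&=Q\tilde A-M\tilde C+(Q\tilde A-M\tilde C)^T+k_1I-2\alpha\beta N_{vx}^T\Lambda N_{vx},\\
\Gamma_2&=-2\alpha\beta N_{vx}^T\Lambda N_{v\omega}+(\alpha+\beta)N_{vx}^T\Lambda,\\
\Gamma_3&=N_{\Phi\omega}^TN_{\Phi\omega}-2\alpha\beta N_{v\omega}^T\Lambda N_{v\omega}
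+(\alpha+\beta)(\Lambda N_{v\omega}+N_{v\omega}^T\Lambda)-2\Lambda.
\end{align*}
Then, with $\tilde L=Q^{-1}M$, the error system \eqref{err} is positive and practically stable, and \eqref{obs} is an interval observer for \eqref{plant}. Moreover, \eqref{bound} holds.
\end{Theorem}

\begin{proof}
We have $QE=Q\tilde A-M\tilde C$. Since $Q\succ0$ and $S$ are diagonal, \eqref{metz} shows that $E$ is Metzler.

For any $p,q$, write $\eta=N_{vx}p+N_{v\omega}q$. The definitions of the $\Gamma_i$ say that
\begin{equation}\label{form}
p^T\Gamma_1p+2p^T\Gamma_2q+q^T\Gamma_3q
=2p^TQEp+k_1\|p\|^2+\|N_{\Phi\omega}q\|^2+2(q-\alpha\eta)^T\Lambda(\beta\eta-q).
\end{equation}
Fix $p=(p_1,p_2)\ne0$ with $p_i\in\R^{n_x}$, and pass it through the linear network: $q_1=\beta\cW_1p$ and $q_l=\beta\cW_lq_{l-1}$ for $2\le l\le L$. By \eqref{N}, $N_{\Phi\omega}q=Gp$ and $q=\beta\eta$, so the last term of \eqref{form} is zero. Evaluating \eqref{lmi} on the vector $(p,\,q,\,Gp,\,0,\,Kp)$ gives
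\begin{align*}
0&>2p^TQEp+k_1\|p\|^2+\|Gp\|^2+2p^TQ(\tilde B_\Phi G+K)p-\|Gp\|^2-\|Kp\|^2\\
&=2p^TQHp+k_1\|p\|^2-\|Kp\|^2.
\end{align*}
Also,
\[
\|Kp\|^2\le2(\ul a_1^2+\ol a_1^2)\|p_1\|^2+2(\ul a_2^2+\ol a_2^2)\|p_2\|^2\le k_1\|p\|^2.
\]
Hence $QH+H^TQ\prec0$, and $H$ is Hurwitz. By Lemma~\ref{l:net}, Proposition~\ref{p:comp} applies.
\end{proof}

The following remarks are not needed for the proof.

\begin{Remark}
In \citep{wang}, practical stability is expressed through an inequality for $V=e^TQe$. That inequality follows as well. Since $Qe\ge0$ and $QH+H^TQ\prec0$, we have $\dot V\le2e^TQ(He+d)\le-c_1V+c_2$ for suitable $c_1,c_2>0$.
\end{Remark}

\begin{Remark}\label{r:wp}
Well-posedness enters only in the last paragraph of the proof of Proposition~\ref{p:comp}. With no regularity of $\ul f,\ol f$ at all, every solution with $e(0)>0$ still satisfies \eqref{bound} on its interval of existence.

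For $e(0)\ge0$, some such condition is needed by any proof, because Assumption~\ref{a:f} fixes the sign of $\Delta f$ only while $e\ge0$. For example, take $n_x=1$, $A=-2$, $B_\Phi=B_u=C=0$, zero weights, $f=\ol f=0$, and
\[
\ul f(\ul x,\ol x)=2\sqrt{\max\{\ul x-\ol x,0\}}.
\]
Assumption~\ref{a:f} holds with $\ul a_1=1/2$ and all other constants zero. Inequalities \eqref{lmi} and \eqref{metz} hold with $k_1=3/4$, $Q=I$, $\Lambda=I$, $M=0$ and $S=2I$. Yet $x=\ol x=0$, $\ul x=(1-\exp(-t))^2$ is a solution with $e(0)=0$ and $\ul x(t)>x(t)$ for $t>0$.
\end{Remark}

\begin{Remark}
A Metzler matrix $H$ is Hurwitz if and only if $z^TH<0$ for some $z>0$ \citep{farina}. Take $z$ as the diagonal of a new matrix $Q$. The gains for which $E$ is Metzler and $H$ is Hurwitz are then exactly the matrices $Q^{-1}M$ obtained from \eqref{metz} and
\[
Q\mathbf 1>0,\qquad \mathbf 1^T\bigl(Q(\tilde A+\tilde B_\Phi G+K)-M\tilde C\bigr)<0,
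\]
with $Q,S$ diagonal and $M$ block diagonal. This is a linear program of the kind used in \citep[Theorem~3]{xiang}, and its size does not depend on the number of neurons. The proof of Theorem~\ref{t:main} shows that it admits every gain certified by \eqref{lmi} and \eqref{metz}.
\end{Remark}

\section{Application to Lateral Vehicle Control Systems}

The lateral vehicle model of \citep[Section~4]{wang} has four states, $f=\ul f=\ol f=0$, and a single steering input with $B_\Phi\ge0$. Its output is noise-free and its matrix $C$ is invertible. The controller has two hidden $\tanh$ layers, so $\beta=1$, and we may take $K=0$ and $\ul\rho=\ol\rho=0$. The three network outputs are saturated at $\pm\pi/6$. Saturation is nondecreasing and $1$-Lipschitz, so the bound of Lemma~\ref{l:net} is unchanged.

Choose $\ul L=\ol L=(A+\gamma I)C^{-1}$, so that $E=-\gamma I$ and $H=-\gamma I+\tilde B_\Phi G$. Put
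\[
g=|W^{[3]}|\,|W^{[2]}|\,|W^{[1]}|,\qquad \kappa=gB_\Phi,\qquad d_0=B_u\delta_u.
\]
The matrix $\cW_l$ maps $(z,z)$ to $(|W^{[l]}|z,|W^{[l]}|z)$. Hence the nonnegative $2\times2$ matrix $G\tilde B_\Phi$ has both row sums equal to $\kappa$, so $\kappa$ is an eigenvalue and equals the spectral radius. Since $\tilde B_\Phi G$ has the same nonzero eigenvalues, $H$ is Hurwitz exactly when $\gamma>\kappa$.

For such $\gamma$ we have $-H^{-1}d=(w,w)$ with $w=(\gamma I-B_\Phi g)^{-1}d_0$. Proposition~\ref{p:comp} gives an interval observer whose width satisfies, entrywise,
\[
\limsup_{t\to\infty}\bigl(\ol x(t)-\ul x(t)\bigr)\le 2w
=\frac2\gamma\Bigl(d_0+\frac{g\,d_0}{\gamma-\kappa}\,B_\Phi\Bigr).
\]
This holds for any trained weights and requires no numerical optimization.

\section{Conclusions}

The interval observer theorem of \citep{wang} has been proved, for well-posed observers, by comparison with one linear system. The network with linear activations bounds the error of the auxiliary networks, and its signals cancel the multiplier term of the LMI. The LMI therefore makes the comparison matrix Hurwitz, and both the enclosure and the error bound follow from \eqref{sandwich}. The argument relies on a global slope bound. Whether local sector conditions admit a similar reduction is left for future work.

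\begin{thebibliography}{99}

\bibitem[Churilova(2010)]{churilova}
Churilova, M.~Yu. (2010). On absolute stability of positive systems. \emph{Automation and Remote Control}, 71(5), 772--775.

\bibitem[Coddington and Levinson(1955)]{coddington}
Coddington, E.~A., \& Levinson, N. (1955). \emph{Theory of Ordinary Differential Equations}. McGraw-Hill.

\bibitem[Drummond et~al.(2023)]{drummond}
Drummond, R., Guiver, C., \& Turner, M.~C. (2023). Aizerman conjectures for a class of multivariate positive systems. \emph{IEEE Transactions on Automatic Control}, 68(8), 5073--5080.

\bibitem[Efimov and Ra\"issi(2016)]{efimov}
Efimov, D., \& Ra\"issi, T. (2016). Design of interval observers for uncertain dynamical systems. \emph{Automation and Remote Control}, 77(2), 191--225.

\bibitem[Farina and Rinaldi(2000)]{farina}
Farina, L., \& Rinaldi, S. (2000). \emph{Positive Linear Systems: Theory and Applications}. Wiley.

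\bibitem[Fazlyab et~al.(2022)]{fazlyab}
Fazlyab, M., Morari, M., \& Pappas, G.~J. (2022). Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. \emph{IEEE Transactions on Automatic Control}, 67(1), 1--15.

\bibitem[Gouz\'e et~al.(2000)]{gouze}
Gouz\'e, J.-L., Rapaport, A., \& Hadj-Sadok, M.~Z. (2000). Interval observers for uncertain biological systems. \emph{Ecological Modelling}, 133, 45--56.

\bibitem[Khalil(2002)]{khalil}
Khalil, H.~K. (2002). \emph{Nonlinear Systems} (3rd ed.). Prentice Hall.

\bibitem[Lan et~al.(2024)]{lan}
Lan, J., Zhan, S., Patton, R., \& Zhao, X. (2024). Runtime monitoring and fault detection for neural network-controlled systems. arXiv:2403.16132.

\bibitem[Montazeri Hedesh and Siami(2024)]{hedesh}
Montazeri Hedesh, H., \& Siami, M. (2024). Ensuring both positivity and stability using sector-bounded nonlinearity for systems with neural network controllers. arXiv:2406.12744.

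\bibitem[Wang et~al.(2023)]{wang}
Wang, T., Li, Y., Mo, Z., Cooke, W., \& Xiang, W. (2023). Observer-based safety monitoring of nonlinear dynamical systems with neural networks via quadratic constraint approach. \emph{International Journal of Control}, doi:10.1080/00207179.2023.2274924. Numbering follows arXiv:2411.10262 (2024).

\bibitem[Xiang(2021)]{xiang}
Xiang, W. (2021). Runtime safety monitoring of neural-network-enabled dynamical systems. \emph{IEEE Transactions on Cybernetics}, 52(9), 9587--9596. Numbering follows arXiv:2101.08297.

\bibitem[Yin et~al.(2022)]{yin}
Yin, H., Seiler, P., \& Arcak, M. (2022). Stability analysis using quadratic constraints for systems with neural network controllers. \emph{IEEE Transactions on Automatic Control}, 67(4), 1980--1987.

\end{thebibliography}

\end{document}
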